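# Breakdown of low-rank filtering in data-driven iterative learning control with structured disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the low-rank-filtered Hankel representation behind the data-driven iterative learning control (ILC) of Wang, Hemelhof, Markovsky and Patrinos. We consider stable single-input single-output plants of order $n$ with no pole at the origin, an i.i.d. offline input, and output disturbances made of finitely many tones and white noise. There are three results. 1) For every such plant with $n\ge2$, every fixed initial trajectory length and every sufficiently large trial length $N$, the representation breaks down at a disturbance amplitude $\bar d$ of order $N^{-1/2}$. Below this level it is consistent. Above it, a tuned multisine with arbitrarily weak added noise keeps the error above a constant times $N\bar d^2$, with probability at least $0.9$ in the limit of infinite data. 2) Under a nondegeneracy condition, the filter lowers the asymptotic variance of no entry of the representation. Omitting the filter removes the breakdown. 3) For nondegenerate tonal disturbances of order at most $n$ and the shortest initial trajectory, we find the exact variance for long trials in terms of the smallest Hankel singular values of the plant.

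## 1. Introduction

Optimization-based ILC needs the matrix $G$ that maps the input of a trial to its output. Wang et al. (2023) compute an estimate $\tilde G$ from one disturbed offline experiment. They reduce the rank of a Hankel data matrix by the method of Demmel (1987), and then apply the fundamental lemma (Willems et al., 2005). Their convergence bounds have a floor $\delta$ that grows with $\|\tilde G-G\|_2$, and this error is left unbounded. In one experiment with a sine disturbance, the relative error is only $2.6\times10^{-5}$. They leave open which plants allow such performance.

One may therefore hope to complete their theory by showing that $\tilde G\to G$ under every structured disturbance. The closest work known to us is that of Kaviani et al. (2024). They bound the error of Hankel predictors from above under small noise, and observe numerically that low-rank denoising does not generally improve it. Jin and Coulson (2026) study the sensitivity of the predictor to perturbations of the trajectory subspace. It is also known that total least squares can be singular (Golub & Van Loan, 1980), and that subspace identification can fail for specially chosen plants and inputs (Jansson & Wahlberg, 1998). These results do not decide whether a small structured disturbance can defeat the method on a given plant under white excitation.

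We show that it can, for every plant of order at least two in the class considered. Under Assumptions 1 and 2 below, the contributions are as follows:

- **The breakdown level.** For large $N$, the representation is consistent when $N\bar d^2$ is below a plant-dependent constant. If $n\ge2$ and $N\bar d^2$ exceeds another constant, a tuned multisine with weak noise forces an error of order at least $N\bar d^2$. First-order plants never break down.
- **A lower bound for a class of filters.** Consider filters that keep the regression on the input and replace the residual by a rank-$n$ matrix with a nondegenerate limiting range. None has smaller asymptotic variance than the unfiltered estimate, which is always consistent.
- **The role of the plant.** For a nondegenerate tonal disturbance of order $m\le n$ and the shortest initial trajectory, the variance for long trials is a weighted sum of the $m$ smallest squared Hankel singular values. It does not depend on the disturbance amplitudes.

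Section 2 fixes the setting, and Section 3 derives the error law. Section 4 locates the breakdown. Section 5 treats two families of disturbances explicitly, and Section 6 concludes.

## 2. Problem statement

Consider the single-input single-output system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t).$$
For trials of length $N$, the matrix $G$ is lower triangular and Toeplitz, with first column $(CB,CAB,\dots,CA^{N-1}B)^T$. An offline experiment starts from any fixed state. It records $u(0),\dots,u(T-1)$ and $\tilde y(t)=y(t)+d(t)$ for $1\le t\le T$.

**Assumption 1.** The realization is minimal of order $n$, and every eigenvalue $z$ of $A$ satisfies $0<|z|<1$.

Invertibility of $A$ gives the undisturbed data matrix the rank that the method presupposes.

**Assumption 2.** The offline input is i.i.d. and bounded, with mean $0$ and variance $1$. The disturbance is $d=s+e$. The *tonal part*
$$s(t)=\sum_{h=1}^m\alpha_hz_h^t$$
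is real and deterministic, with distinct $z_h$ on the unit circle and $\alpha_h\ne0$. Its *order* is $m$. The noise $e$ is i.i.d. and independent of the input, with mean $0$ and variance $\nu^2\ge0$.

This covers the sine, uniform and Gaussian disturbances tested by Wang et al. (2023).

Fix the initial trajectory length $\ell\ge n$, which they denote by $T_{\rm ini}$, and put $K=\ell+N$. For $0\le t\le T-K$, column $t$ of $U$ is $(u(t),\dots,u(t+K-1))^T$, and column $t$ of $\tilde Y$ is $(\tilde y(t+1),\dots,\tilde y(t+K))^T$. The subscripts $\rm p$ and $\rm f$ select the first $\ell$ and the last $N$ indices. Define
$$\Pi=U^\dagger U,\qquad \hat\Sigma=T^{-1}\tilde Y(I-\Pi)\tilde Y^T,$$
and let the columns of $\hat V$ be $n$ leading orthonormal eigenvectors of $\hat\Sigma$. Their filter can be written as
$$\bar Y=\tilde Y\Pi+\hat VZ,\qquad Z=\hat V^T\tilde Y(I-\Pi).\tag{1}$$
Their representation is
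$$\tilde G=\mathcal P_0(\bar Y_{\rm f}\Phi),\qquad 
\Phi=\begin{bmatrix}U_{\rm p}\\ \bar Y_{\rm p}\\ U_{\rm f}\end{bmatrix}^{\dagger}\begin{bmatrix}0\\0\\I_N\end{bmatrix},\tag{2}$$
where $\mathcal P_0$ sets the entries above the diagonal to zero. Using $\tilde Y$ in place of $\bar Y$ gives the *unfiltered* representation $\tilde G^0$.

Our goal is to determine when $\tilde G\to G$ in probability. The limit $T\to\infty$ is always taken first, and $O_P$ and $o_P$ refer to it. Until Section 5, the generic constant $c>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the plant, $\ell$ and the input distribution.

## 3. Data-driven representation

### 3.1 Basic formulation

Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the singular values of the Hankel operator $[CA^{k+l+1}B]_{k,l\ge0}$, with left singular vectors $w_1,\dots,w_n$. Let $H$ consist of the first $K$ rows of $[\sigma_1w_1,\dots,\sigma_nw_n]$. Its rows decay exponentially, and its first $n$ rows are linearly independent.

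Let $\xi(t)$ be the state in the corresponding coordinates, in which the stationary covariance is $I$. Writing $G_K$ for the $K\times K$ version of $G$, we have
$$\tilde Y=G_KU+W,\qquad W_t=H\xi(t)+(d(t+1),\dots,d(t+K))^T,$$
where $W_t$ is column $t$ of $W$. Define
$$E=WU^\dagger,\qquad \Sigma_s=\Big[\sum_h|\alpha_h|^2z_h^{k-l}\Big]_{0\le k,l<K},\qquad \Sigma=HH^T+\Sigma_s+\nu^2I .$$

**Lemma 3.1.** *Under Assumptions 1 and 2, $\hat\Sigma=WW^T/T+O_P(1/T)$ tends to $\Sigma$ in probability. Each column of $\sqrt T E$ tends in distribution to $\mathcal N(0,\Sigma)$.*

*Proof.* The covariances of $\xi$, and of its quadratic functions, decay exponentially. Hence, for every bounded deterministic sequence $\beta$ of mean power $\bar\beta^2$,
$$\limsup_T\mathbb E\Big\|T^{-1/2}\sum_t(\xi(t)\xi(t)^T-I)\Big\|^2=O(1),\qquad
\limsup_T\mathbb E\Big\|T^{-1/2}\sum_t\xi(t)\beta(t)\Big\|^2=O(\bar\beta^2).\tag{3}$$
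Averages of products of tones converge at rate $1/T$, and the terms containing $e$ obey the law of large numbers. Thus $WW^T/T\to\Sigma$. Likewise, $UU^T/T\to I$.

A column of $WU^T$ has the form $\sum_tW_tu(t+j)$ with $j\ge0$. It is a martingale, because $W_t$ depends only on $e$ and on inputs before time $t$. Its conditional covariance is $WW^T$. Lindeberg's condition holds because $u$ is bounded and $\|W_t\|^2$ is uniformly integrable. By the martingale central limit theorem, each column of $WU^T/\sqrt T$ tends to $\mathcal N(0,\Sigma)$. This gives the claim about $E$, and also $W\Pi W^T=O_P(1)$. ∎

**Lemma 3.2.** *Let $\bar Y=\tilde Y\Pi+\hat VZ$, where $\hat V$ has $n$ columns, $ZU^T=0$, both $U$ and $Z$ have full row rank, and $\operatorname{rank}\hat V_{\rm p}=n$. Then there is a matrix $\hat\Theta$ with*
$$\bar Y_{\rm f}\Phi-G=E_{\rm ff}-\hat\Theta E_{\rm pf},\qquad \hat\Theta\hat V_{\rm p}=\hat V_{\rm f}.\tag{4}$$
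*It is a continuous function of $E$ and the range of $\hat V$.*

*Proof.* Put $\hat G=G_K+E$, so that $\bar Y=\hat GU+\hat VZ$. For $u\in\mathbb R^N$, the vector $g=\Phi u$ minimizes $\|Ug-(0,u)\|^2+\|\bar Y_{\rm p}g\|^2$. The variables $w=Ug-(0,u)$ and $z=Zg$ can be chosen independently. By causality, $\hat G_{\rm pf}=E_{\rm pf}$. The objective is therefore
$$\|w\|^2+\|b+\hat G_{\rm p}w+\hat V_{\rm p}z\|^2,\qquad b=E_{\rm pf}u.$$
For every $b\in\mathbb R^\ell$, its minimizer is unique, linear in $b$ and continuous in the matrices. Define $\hat\Theta b=-\hat G_{\rm f}w-\hat V_{\rm f}z$ at the minimizer. Then $\bar Y_{\rm f}g=\hat G_{\rm ff}u-\hat\Theta b$, which is the first identity. For $b=\hat V_{\rm p}z_0$ the minimizer is $(0,-z_0)$, which gives the second. ∎

### 3.2 Noise filtering

Call a filter *admissible* if two conditions hold:

- it has the form in Lemma 3.2 with probability tending to one;
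- the range of $\hat V$ converges in probability to the range of a fixed $K\times n$ matrix $V$ with $\operatorname{rank}V_{\rm p}=n$.

This allows weighted truncation, shrinkage of the retained singular values, and even the use of the true range of $H$.

Call a disturbance *regular* if $\lambda_n(\Sigma)>\lambda_{n+1}(\Sigma)$ and the matrix $V$ of the $n$ leading eigenvectors of $\Sigma$ has $\operatorname{rank}V_{\rm p}=n$. By Lemma 3.1, the filter (1) is admissible for every regular disturbance. Put
$$\Theta^0=\Sigma_{\rm fp}\Sigma_{\rm pp}^\dagger,\qquad \Omega^0=\Sigma_{\rm ff}-\Theta^0\Sigma_{\rm pf}.$$

**Theorem 3.3.** *Under Assumptions 1 and 2, for all $i\ge j$,*
$$\sqrt T(\tilde G^0-G)_{ij}\Rightarrow\mathcal N(0,\Omega^0_{ii}).$$
*For every admissible filter, $\hat\Theta$ tends in probability to a matrix $\Theta$ with $\Theta V_{\rm p}=V_{\rm f}$, and $\sqrt T(\tilde G-G)_{ij}\Rightarrow\mathcal N(0,\Omega_{ii})$. Here*
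$$\Omega=[-\Theta,\ I]\,\Sigma\,[-\Theta,\ I]^T=\Omega^0+(\Theta-\Theta^0)\Sigma_{\rm pp}(\Theta-\Theta^0)^T\succeq\Omega^0 .\tag{5}$$

*Proof.* For admissible filters, combine Lemmas 3.1 and 3.2 and complete the square.

Suppose that $\Sigma_{\rm pp}\succ0$. The unfiltered estimate is then the causal part of a least-squares regression coefficient. The partial regression identity of Frisch and Waugh (1933) gives the first formula in (4) with $\hat\Theta=\hat\Sigma_{\rm fp}\hat\Sigma_{\rm pp}^{-1}$, which tends to $\Theta^0$.

If $\Sigma_{\rm pp}$ is singular, then $\nu=0$. The range of $\Sigma$ consists of the solutions of a linear recursion of order $n+m$, and it contains the columns of $W$. Singularity forces $\ell>n+m$. Hence $W_{\rm p}$ determines $W_{\rm f}$ linearly, and $\Omega^0=0$. With probability tending to one, $W(I-\Pi)$ has the same range as $W$, so the equations $Ug=(0,u)$, $\tilde Y_{\rm p}g=0$ are solvable. Every solution satisfies $W_{\rm p}g=0$, and thus $\tilde Y_{\rm f}g=Gu$. Therefore $\tilde G^0=G$. ∎

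Thus no admissible filter improves the asymptotic variance of any entry. The next section shows that (1) can also destroy consistency.

## 4. Breakdown analysis

We begin with the safe cases.

**Theorem 4.1.** *Under Assumptions 1 and 2, the disturbance is regular, and hence $\tilde G-G=O_P(T^{-1/2})$, in each of the following cases:*

*(a) $n=1$.*

*(b) $|s(t)|\le\bar d$ and $N\bar d^2\le\vartheta\sigma_n^2$, where $\vartheta<1$ and $N$ is sufficiently large in terms of $\vartheta$, $\ell$ and the plant.*

*Proof.* (a) Here $H$ is a multiple of $(A^k)_{k<K}$. Suppose that a leading eigenvector $v$ of $\Sigma$ has first entry zero. Shift it up by one position to obtain $v'$. The shift preserves every Toeplitz quadratic form, and $H^Tv=A\,H^Tv'$. Since $|A|<1$, maximality forces $H^Tv=0$.

Consequently, $\lambda_1(\Sigma)I-\Sigma_s-\nu^2I$ is a singular Toeplitz matrix that dominates $HH^T$. Its range contains $H$. By Carathéodory's theorem, the range of a singular positive semidefinite Toeplitz matrix is spanned by fewer than $K$ vectors $(z^k)_{k<K}$ with distinct unimodular $z$ (Grenander & Szegő, 1958). This contradicts the independence of Vandermonde vectors. So no leading eigenvector has first entry zero, which also makes the leading eigenvalue simple.

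(b) Noise only shifts the spectrum, so take $\nu=0$. The entries of $\Sigma_s$ have modulus at most $\bar d^2$. As $N\to\infty$, we therefore have $\lambda_{n+1}(\Sigma)\le\vartheta\sigma_n^2+o(1)$, while $\lambda_n(HH^T)\to\sigma_n^2$.

A unit eigenvector $h$ of $HH^T$ with eigenvalue $\gamma>0$ satisfies
$$\|(\Sigma-\gamma I)h\|=\|\Sigma_sh\|\le\sqrt K\,\bar d^2\|h\|_1=O(N^{-1/2}).$$
Hence the angle between the ranges of $V$ and $H$ tends to zero, uniformly in $s$. Unit vectors in the range of $H$ satisfy $\|h_{\rm p}\|\ge c$, so $V_{\rm p}$ has rank $n$. ∎

For the converse, we make the filter retain a trajectory that vanishes throughout the initial window. A pulse train occupies $n-1$ of the retained directions, and several nearly equal tones compete for the last one. Their frequencies and weights are taken from a Clark measure (Clark, 1972). This lets us prescribe the initial samples of the retained direction.

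Let $n\ge2$ and $q=n-1$. Let $r$ be the least multiple of $2q$ greater than $\ell$, and let $\zeta_1,\dots,\zeta_r$ be the roots of $z^r=-1$. None of them is $\pm1$ or a $q$-th root of unity. For $a>0$ put
$$\lambda=a^2K,\qquad \eta=1/K+1/\lambda,\qquad m=q+r.$$

**Lemma 4.2.** *Under Assumption 1, if $\eta$ is sufficiently small, there is a real signal*
$$s(t)=2aq\,\mathbf 1_{\{q\text{ divides }t\}}+\sum_{h=1}^r\sqrt{\lambda\gamma_h}\,z_h^t,\qquad |z_h|=1,\quad z_h=\zeta_h+O(1/K),\quad \frac cK\le\gamma_h\le\frac1K,\tag{6}$$
*for which the decreasing eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$ of $\Sigma'=HH^T+\Sigma_s$ have the following properties.*

*(a) For $i\le m$, $\lambda_i\asymp\lambda$ and $\|v_i\|_\infty=O(K^{-1/2})$. Moreover, $\lambda_n-\lambda_{n+1}\ge c\lambda/K$ and $\lambda_{m+1}\le\sigma_1^2$.*

*(b) The span of $v_1,\dots,v_n$ contains a unit vector $v$ with $v_{\rm p}=0$ whose last $\lceil N/2\rceil$ entries have norm at least $c$.*

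*Proof.* **Step 1: choice of the tones.** For real $\theta=(\theta_q,\dots,\theta_{\ell-1})$ define
$$Q(z)=1+z+\dots+z^{\ell-1}+\tfrac12z^\ell+\sum_{k=q}^{\ell-1}\theta_kz^k .$$
At $\theta=0$ we have $(1-z)Q(z)=1-(z^\ell+z^{\ell+1})/2$ and $Q(1)>0$. So $Q$ has no zero in the closed unit disc. Restrict $\theta$ to a fixed closed ball about $0$ on which this remains true. All estimates below are uniform on this ball.

The function $b(z)=z^{r-1}Q(1/z)/Q(z)$ is a Blaschke product of degree $r-1$. We use its reproducing kernel identity (Garcia et al., 2016):
$$\frac{1-b(z)\overline{b(w)}}{1-z\bar w}=\sum_{j=1}^{r-1}\phi_j(z)\overline{\phi_j(w)}.\tag{7}$$
Here the $\phi_j$ are a basis of $\{f/Q:\deg f\le r-2\}$ that is orthonormal on the unit circle.

Write $b(e^{i\omega})=e^{i\beta(\omega)}$, with $\beta$ continuous, odd and increasing. For each $\zeta_h$ in the upper half-plane, let $j_h$ be an integer nearest to $K\arg\zeta_h/(2\pi)$. Define $z_h=e^{i\omega_h}$ by
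$$K\omega_h+\beta(\omega_h)=2\pi j_h,$$
and take conjugates for the other indices. The nodes depend continuously on $\theta$. They satisfy $z_h=\zeta_h+O(1/K)$ and $z_h^Kb(z_h)=1$.

Let $S=[\bar z_h^k]_{k<K,\,h\le r}$. Let $\Lambda=R^*R$, where $R_{jh}=b(z_h)\overline{\phi_j(z_h)}$, and put $\gamma_h=1/(K+\Lambda_{hh})$. Conjugate nodes have equal weights, so (6) is real. For $h\ne h'$, (7) gives
$$(S^*S)_{hh'}=\frac{1-\overline{b(z_h)}b(z_{h'})}{1-z_h\bar z_{h'}}=-\Lambda_{hh'}.$$
With $\Gamma=\operatorname{diag}(\gamma_h)$, this means
$$S^*S=\Gamma^{-1}-\Lambda.\tag{8}$$

The rows of $R$ are bounded combinations of the vectors $(z_h^j/Q(z_h))_h$, $1\le j\le r-1$, and span the same space. Hence $\Lambda$ has rank $r-1$. By compactness, its nonzero eigenvalues are $\asymp1$. Since $\sum_hz_h^j=O(1/K)$ for $0<|j|<r$, the vector $\mathbf q=(Q(z_h)/r)_h$ lies within $O(1/K)$ of $\ker\Lambda$. For the same reason, the real vector $\psi=S\mathbf q$ satisfies
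$$\psi(k)=[z^k]Q+O(1/K),\qquad 0\le k<\ell.\tag{9}$$

**Step 2: the spectrum.** Let $F$ be the $K\times q$ matrix with entries $\sqrt q\,\mathbf 1_{\{k\equiv j\bmod q\}}$. Then
$$\Sigma'=\lambda XX^*,\qquad X=\big[\,2F/\sqrt K,\ \ S\Gamma^{1/2},\ \ H/\sqrt\lambda\,\big].$$
Put $\varepsilon=(K\lambda)^{-1/2}$, so that $\varepsilon\le\eta$. Geometric sums, the decay of $H$ and (8) give
$$X^*X=\begin{bmatrix}4I+O(1/K)&O(1/K)&O(\varepsilon)\\ O(1/K)&I-\Lambda/K+O(K^{-2})&O(\varepsilon)\\ O(\varepsilon)&O(\varepsilon)&O(1/\lambda)\end{bmatrix}.$$
Its eigenvalues $\mu_i=\lambda_i/\lambda$ equal $4+O(\eta)$ for $i\le q$, and $1+O(\eta)$ for $n\le i\le m$.

For $i\le m$, partition the unit eigenvector $f_i=X^*v_i/\sqrt{\mu_i}$ as $(f_i^F,f_i^S,f_i^H)$. The third block row gives $f_i^H=O(\varepsilon)$. Hence $v_i=Xf_i/\sqrt{\mu_i}$ has entries $O(K^{-1/2})$.

For $i\le q$, the second block row gives $f_i^S=O(1/K)$. For $n\le i\le m$, the first block row gives $f_i^F=O(1/K)$, and the second then gives
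$$\Lambda f_i^S=K(1-\mu_i)f_i^S+O(\eta).$$
These $r$ vectors $f_i^S$ are orthonormal up to $O(\eta)$. So the numbers $K(1-\mu_i)$ are the eigenvalues of $\Lambda$ up to $O(\eta)$. It follows that $\mu_n-\mu_{n+1}\ge c/K$, and that $f_n^S$ lies within $O(\eta)$ of $\ker\Lambda$. Finally, $\operatorname{rank}\Sigma_s=m$ gives $\lambda_{m+1}\le\sigma_1^2$. This proves (a).

**Step 3: cancellation of the initial window.** Let $P$ and $P'$ be the orthogonal projectors onto the spans of $v_1,\dots,v_n$ and of $f_1,\dots,f_n$. Then $PX=XP'$, and the spectral gap makes $P$ continuous in $\theta$. By Step 2, $P'$ is within $O(\eta)$ of the projector onto $\mathbb C^q\oplus\ker\Lambda\oplus\{0\}$.

Write $[F,\psi]=\sqrt KXY$, where $Y$ is bounded and has zero third block. By Step 1, $(I-P')Y=O(\eta)$. The third block of $(I-P')Y$ is $O(\varepsilon)$. Therefore
$$\Xi:=P[F,\psi]=[F,\psi]+O(\eta)\quad\text{entrywise}.\tag{10}$$
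The frequencies present in $F$ and $\psi$ are uniformly separated. Thus the Gram matrix of $\Xi$ has eigenvalues $\asymp K$, whether it is taken over all rows or over the last $\lceil N/2\rceil$ rows.

Subtract from the last column of $\Xi$ the combination of the other columns that cancels its first $q$ entries. By (9) and (10), this combination is the constant vector $1$, up to $O(\eta)$ in each entry. The entries with indices $q,\dots,\ell-1$ of the difference thus form a continuous map $g(\theta)=\theta+O(\eta)$.

For small $\eta$, the map $\theta\mapsto\theta-g(\theta)$ sends the parameter ball into itself. Brouwer's theorem gives a zero of $g$. At this parameter, the normalized difference is the vector required in (b). ∎

The next lemma excludes an exact loss of rank in a finite record, where (4) would not apply.

**Lemma 4.3.** *Under Assumption 2, if $e$ has a density and $T$ is sufficiently large, then $\operatorname{rank}\hat V_{\rm p}=n$ almost surely.*

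*Proof.* Consider the complex $K\times K$ matrices with an $n$-dimensional invariant subspace that contains a nonzero vector whose first $n$ entries vanish. They form an algebraic set, because projection along a Grassmannian maps algebraic sets to algebraic sets.

This set omits the tridiagonal matrix $J_0$ with diagonal entries $2$ and adjacent entries $1$. Indeed, for such a vector $v$, the vectors $v,J_0v,\dots,J_0^nv$ have different first nonzero positions and are independent. So some polynomial $p$ vanishes on the set and has $p(J_0)\ne0$.

For fixed $U$, $p(\hat\Sigma)$ is a polynomial in the output record. To see that it is nonzero, take $\tilde y(t)=\chi(t)+\chi(t-1)$ with independent random signs $\chi(t)$. Then $\tilde Y\tilde Y^T/T\to J_0$ and $\mathbb E\|\tilde Y\Pi\|_F^2\le4K^2$. For large $T$, independently of $U$, some record therefore has $p(\hat\Sigma)\ne0$. A nonzero polynomial vanishes only on a null set, and the actual record has a density given the input. ∎

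**Theorem 4.4.** *Let Assumption 1 hold with $\ell\ge n\ge2$, and let the input be as in Assumption 2. There are constants $c_0,c_1>0$ with the following property. Whenever $N\ge c_1$ and $N\bar d^2\ge c_1$, there are a tonal signal $s$ and a level $\nu_0>0$ such that, for uniformly distributed noise with any $\nu\in(0,\nu_0]$, we have $|d(t)|\le\bar d$ and*
$$\liminf_{T\to\infty}\ \mathbb P\big(\|\tilde G-G\|_2\ge c_0N\bar d^2\big)\ge0.9 .$$
*The signal $s$ is a pulse train of period $n-1$ plus at most $\ell/2+n-1$ sines. It depends neither on $T$ nor on the realized input.*

*Proof.* Take $s$ from Lemma 4.2 with $a=\bar d/(4q+2r)$. Then $|s|\le\bar d/2$ and $\lambda\asymp N\bar d^2$, and $\eta$ is small when $c_1$ is large. Require $\nu_0\le\min(1,\bar d/4)$, so that $|d|\le\bar d$. By Lemmas 3.1 and 4.3, (4) holds with probability tending to one.

Let $\mathcal I$ index the last $\lceil N/2\rceil$ rows of $G$, and let $\mathcal J$ index its first $J=\lfloor N/2\rfloor$ columns. This block lies below the diagonal, so $\mathcal P_0$ preserves it. Write $\sigma_{\min}$ for the $\ell$-th singular value. Then
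$$\|\tilde G-G\|_2\ge\|\hat\Theta_{\mathcal I}\|_2\,\sigma_{\min}(E_{{\rm p}\mathcal J})-o_P(1).\tag{11}$$

**The first factor.** Put $\Delta=\hat\Sigma-\Sigma$, which is $O_P(T^{-1/2})$, and $\hat v=\hat V\hat V^Tv$. The matrices $\Sigma$ and $\Sigma'$ have the same eigenvectors and the same gaps. Since $v_{\rm p}=0$, the first-order expansion of a spectral projector gives, for $k<\ell$,
$$\hat v(k)=\sum_{i\le n}(v^Tv_i)\,y_{ki}^T\Delta v_i+O_P(1/T),\qquad y_{ki}=\sum_{j>n}\frac{v_j(k)}{\lambda_i-\lambda_j}\,v_j .$$

By Lemma 4.2(a), the coefficients of $y_{ki}$ with $j\le m$ are $O(\sqrt K/\lambda)$, and the rest of $y_{ki}$ has norm $O(1/\lambda)$. The decay of $H$ gives $\|H^Tv_j\|=O(K^{-1/2})$ for $j\le m$. With $\|y\|_*^2=y^T\Sigma'y$, it follows that
$$\|H^Ty_{ki}\|=O(1/\lambda),\qquad \|y_{ki}\|_*=O\big(\sqrt{K/\lambda}\big),\qquad \|v_i\|_*=O(\sqrt\lambda).$$

Now expand $WW^T$ in $\sqrt T\,y_{ki}^T\Delta v_i$. The terms containing only tones tend to zero. By (3), the remaining noise-free terms have limiting root mean square
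$$O\big(\|H^Ty_{ki}\|\,\|v_i\|_*+\|y_{ki}\|_*\,\|H^Tv_i\|\big)=O(\lambda^{-1/2}).$$
The terms containing $e$ contribute at most $\nu$ times a constant that may depend on $N$ and $\bar d$. Decrease $\nu_0$ so that this is at most $\lambda^{-1/2}$.

Markov's inequality now gives $\|\hat v_{\rm p}\|=O((\lambda T)^{-1/2})$ with limiting probability at least $0.95$. Also $\hat v\to v$ and $\hat\Theta\hat v_{\rm p}=\hat v_{\rm f}$. By Lemma 4.2(b), with the same limiting probability,
$$\|\hat\Theta_{\mathcal I}\|_2\ge c\sqrt{\lambda T}.\tag{12}$$

**The second factor.** Apply $E_{{\rm p}\mathcal J}$ to the unit vectors $x_h=J^{-1/2}(z_h^j)_{1\le j\le J}$, $h\le r$. This gives
$$\sqrt T E_{{\rm p}\mathcal J}x_h=T^{-1/2}\sum_\tau u(\tau)\,J^{-1/2}\sum_{j=1}^Jz_h^j\,(W_{\tau-\ell-j+1})_{\rm p}+o_P(1).$$
The tone $z_h$ contributes
$$\sqrt{J\lambda\gamma_h}\;g_h\,(z_h^k)_{k<\ell},\qquad g_h=T^{-1/2}\sum_\tau u(\tau)z_h^{\tau-\ell+2}.$$
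Each $g_h$ tends in distribution to a standard complex Gaussian variable.

For every other tone, the sum over $j$ is a bounded geometric sum. The state and the noise have bounded spectral densities. By the martingale isometry, all remaining contributions have limiting mean square $O(1+a^2/N)=O(\eta\lambda)$.

The $\ell\times r$ matrix $[z_h^k]$ has singular values $\sqrt r+O(1/K)$. Moreover, $J\gamma_h\asymp1$ and $\|[x_1,\dots,x_r]\|_2\le\sqrt r$. With limiting probability at least $0.95$, all $|g_h|$ exceed $c$ and all remainders are $O(\sqrt{\eta\lambda})$. For small $\eta$, this yields
$$\sigma_{\min}(E_{{\rm p}\mathcal J})\ge c\sqrt{\lambda/T}.\tag{13}$$
Substituting (12) and (13) into (11) proves the theorem. ∎

*Remark 1.* The floor in Wang et al. (2023) satisfies $\delta\ge2\|\tilde G-G\|_2\sqrt{2\bar J}\,D$, where $\bar J$ is the largest cost on the input box and $D$ is its diameter. By convexity, every feasible input has suboptimality at most $\|G\|_2\sqrt{2\bar J}\,D$. Since $\|G\|_2$ is bounded in $N$, on the event of Theorem 4.4 their bounds give no information once $N\bar d^2$ is large. This happens for any fixed $\bar d>0$ and sufficiently long trials. On the same data, $\tilde G^0$ converges to $G$.

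*Remark 2.* The disturbance is tuned to the plant and to $N$, so this is a worst-case result. The added noise is used only in Lemma 4.3. For $\nu=0$, the proof gives the same probability for the event that the error is this large or $\hat V_{\rm p}$ is exactly rank deficient. The theorem does not assert that the online iteration diverges.

## 5. Illustrative examples

We now evaluate (5) for two families of regular disturbances. The accuracy is measured by the mean asymptotic variance of the causal entries,
$$\mathcal R=\frac{2}{N(N+1)}\sum_{i=1}^Ni\,\Omega_{ii},$$
and $\mathcal R^0$ is defined in the same way from $\Omega^0$. For $x\in\mathbb R^N$ write $|x|_N^2=\frac2{N(N+1)}\sum_i i\,x_i^2$.

### 5.1 A few fixed tones

Let $\ell=n$ and $\nu=0$, and fix $s$ of order $1\le m\le n$. Let $\mathcal S$ be the space of real signals with the frequencies of $s$, and put
$$\mathcal W=\mathcal S+\operatorname{span}(w_1,\dots,w_{n-m}).$$

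**Theorem 5.1.** *In this setting, let Assumptions 1 and 2 hold. Suppose that the first $n$ samples determine an element of $\mathcal W$, and that $\sigma_{n-m}>\sigma_{n-m+1}$ if $m<n$. Let $\pi_i$ be the mean power of the element of $\mathcal W$ that agrees with $w_i$ on the first $n$ samples. Then $s$ is regular for large $N$, and*
$$\lim_{N\to\infty}\mathcal R=\sum_{i=n-m+1}^n\sigma_i^2\pi_i>0 .$$

*Proof.* Write $\Sigma_s=DD^T$, where the columns of $D$ are a fixed basis of $\mathcal S$, truncated to $K$ samples. Then $D^TD\succeq cKI$ for large $K$, $D^TH=O(1)$, and $H^TH\to\operatorname{diag}(\sigma_i^2)$.

The Gram matrix of $[D,H]$ has $m$ eigenvalues of order $K$, whose eigenvectors have second block $O(1/K)$. Its other eigenvalues are bounded, and their eigenvectors have first block $O(1/K)$. These eigenvalues therefore tend to the $\sigma_i^2$, and the leading $n$-dimensional eigenspace tends to the span of the first $n$ coordinates. Thus, in the coordinates given by $[D,H]$, the range of $V$ tends to $\mathcal W$. Regularity follows.

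By (5), $\mathcal R$ is the sum of $|x_{\rm f}-\Theta x_{\rm p}|_N^2$ over the columns $x$ of $[D,H]$. The vector $\Theta x_{\rm p}$ continues the element of the range of $V$ that interpolates $x_{\rm p}$. Each term thus tends to the mean power of $x$ minus its interpolant in $\mathcal W$. This is zero for $x\in\mathcal W$, and it is $\sigma_i^2\pi_i$ for the remaining columns. Finally, $\pi_i>0$ because the first $n$ rows of $H$ are independent. ∎

*Remark 3.* This identifies the plant structure behind the robustness to large sines. The tones displace the $m$ weakest plant directions, and the error comes from those directions, whatever the amplitudes. For one sine, only $\sigma_{n-1}$ and $\sigma_n$ appear. The frequency still matters: for $n=3$, the interpolation hypothesis fails exactly when $w_1(0)+w_1(2)=2w_1(1)\cos\omega$.

### 5.2 A slow periodic disturbance

A large loss occurs even without tuning to the plant. Consider the real signal
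$$s(t)=\frac{\bar d}{n}\sum_{h=1}^n\exp\Big(\frac{i\pi(2h-n-1)t}{K}\Big),$$
which satisfies $|s|\le\bar d$.

**Theorem 5.2.** *Under Assumptions 1 and 2, fix $\ell\ge n$, $\bar d>0$ and $\nu>0$. For all sufficiently large $N$, this disturbance is regular and*
$$\mathcal R\ge c\,\nu^2N^{2n-2},\qquad \mathcal R^0\le\bar d^2+\nu^2+O(1/N).$$

*Proof.* The second bound follows from $\Omega^0\preceq\Sigma_{\rm ff}$.

The $n$ tones are orthogonal over $K$ samples. So $\Sigma_s$ is $\lambda=K\bar d^2/n^2$ times the projector onto their span $\mathcal S$, and $\Sigma$ has the required gap for large $N$.

Every $x\in\mathcal S$ obeys a recursion of order $n$ with unimodular roots. Removing one root at a time shows that $|x(k)|=O((k+1)^{n-1})\|x_{\rm p}\|$. Hence $\|H^Tx\|=O(\|x_{\rm p}\|)$. For large $N$,
$$\|x-VV^Tx\|\le\frac{\|HH^Tx\|}{\lambda-\sigma_1^2}\le\tfrac12\|x_{\rm p}\|.$$
This shows that $V_{\rm p}$ has rank $n$.

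Take $x(k)=\sin^{n-1}(\pi k/K)$, which lies in $\mathcal S$, and put $v=VV^Tx$. Then $\|v_{\rm p}\|=O(N^{1-n})$ and $|v_{\rm f}|_N\ge c$. Since $\Omega\succeq\nu^2\Theta\Theta^T$ and $\Theta v_{\rm p}=v_{\rm f}$, the Cauchy–Schwarz inequality gives $\mathcal R\ge\nu^2|v_{\rm f}|_N^2/\|v_{\rm p}\|^2$. ∎

## 6. Conclusion

Under white excitation, a consistency guarantee for the filtered representation holds up to a tonal amplitude of order $N^{-1/2}$. For every plant satisfying Assumption 1 with $n\ge2$, this order cannot be improved, whichever fixed initial trajectory length is used. Omitting the filter restores consistency at all amplitudes and attains the lower bound (5) on the asymptotic variance.

The exact constant in the threshold remains open. Coloured inputs, filters that enforce the Hankel structure, and the comparison with parametric subspace identification are not covered here.
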